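# The Reporting Cost of Collective Gradient Divergence Scheduling in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), only $S$ of $V$ devices can upload in a round. A good schedule has small collective gradient divergence (CGD), meaning that its average gradient is close to the global gradient. However, the CGD depends on gradients that have not yet been uploaded. We determine how many bits the devices must report before the server can choose well. Let $L=\log_2\binom VS$, let $G$ bound the gradient norms, and let $\sigma^2/b$ be the mini-batch variance. With one report per device and a large model, minimizing the sum of device-level and sample-level CGD within a factor $1+\epsilon$ takes
$$\Theta\big(\epsilon^{-2}\,L\,\log(1+bG^2/\sigma^2)\big)$$
bits per device for small $\epsilon$, independently of the model size. When $bG^2/\sigma^2$ is bounded, unlimited interaction saves only a constant factor. The proof extends the two-party interactive data processing inequality for correlated Gaussians to any number of parties. If some group of $S$ devices has zero CGD, then $L\pm O(\log V)$ bits per device are necessary and sufficient to find it to arbitrary precision.

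## I. Introduction

FL trains a model on data that stay on mobile devices [2]. Over a wireless uplink, the server can hear only a few devices per round. Since the devices hold different data, the choice of devices affects the update.

Chen et al. [1] argue that this choice should be judged collectively. Two devices with large and opposite gradient errors can form a better group than two devices with small errors. Their convergence bound leads to minimizing the CGD of the group plus a sampling term.

They also identify an obstacle. The server needs the gradients to evaluate the CGD, and collecting them would spend the bandwidth that scheduling is meant to save. They therefore specialize to classification and replace the CGD by a distance between label histograms. This bounds the CGD only when devices share the same class-conditional distributions.

We ask how large the obstacle is: *how many bits must each device reveal for the server to find a complementary group?* The contributions are as follows.

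(1) The cost of one-shot reports is determined up to absolute constants, jointly in the accuracy, the number of devices, the group size and the noise level (Theorem 2).

(2) An information inequality is proved for fully interactive protocols among many parties with correlated Gaussian inputs (Theorem 1). It shows that feedback does not change the order of the cost when $bG^2/\sigma^2$ is bounded.

(3) When a perfectly complementary group exists, the cost is determined with its leading constant. For large $S$, reports shorter than a small fraction of this length do essentially no better than random scheduling in the worst case (Theorem 3).

Section II reviews related work, and Section III gives the model. Section IV proves the information inequality. Sections V and VI determine the reporting costs, and Section VII concludes.

## II. Related Work

Schedulers have used gradient norms [3], [4], label statistics [1], [5], diversity criteria [6], [7], and hashed models [8]. Each fixes a type of report. We know of no lower bound for CGD scheduling that covers all types.

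Our upper bounds use familiar tools: dithered random projections [9], related to inner-product sketches [10], and modular fingerprints for zero sums [13]. For sketching a single norm, hiding the scale of the input costs a logarithmic factor [11], which multiplies the factor $\epsilon^{-2}\log(1/\delta)$ at failure probability $\delta$ [12]. We borrow the idea of a hidden scale. Those bounds do not cover a scheduler, which need not estimate any prescribed norm and may fail with constant probability.

The closest information-theoretic result is that of Hadar et al. [14], who build on [15] to settle interactive correlation estimation between two parties. Rahmani et al. [16] study covariance estimation with features split among agents, and Tan and Han [17] study the sparse case. In [16], the many-agent bounds are non-interactive and the interactive bounds concern two agents. Merging our devices into two parties would give $\Omega(L/\epsilon^2)$ bits in total, whereas we prove that this many are needed per device. The many-party inequality of [18] assumes that the inputs are independent given the parameter, which fails for complementary gradients.

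We also use the conditional entropy power inequality as in the Gaussian CEO problem [19], hypercontractivity on rectangles as in [20], and planting by a negative covariance spike as in [21].

## III. System Model

Logarithms are in base 2, and $c,C$ denote positive absolute constants that may change between uses. Throughout, $V\ge9$, $2\le S\le V/2$, and
$$L=\log\binom VS,\qquad S\log\frac VS\le L\le S\log\frac{eV}S .$$

### A. Scheduling Objective

Consider one round. Device $v$ holds $g_v=\nabla f_v(w)\in\mathbb R^d$ with $\|g_v\|\le G$. The global gradient is the mean of the $g_v$. A *group* is a nonempty set of at most $S$ devices, which is the bandwidth constraint of [1] for equal channels. The objective of [1] is
$$\Phi(\Pi)=\Delta(\Pi)+\frac{\sigma}{\sqrt{b|\Pi|}},\qquad \Delta(\Pi)=\Big\|\frac1{|\Pi|}\sum_{v\in\Pi}g_v-\frac1V\sum_{v=1}^Vg_v\Big\|,$$
where $b$ is the batch size and $\sigma>0$ bounds the per-sample noise. Put
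$$\kappa=\frac{G\sqrt b}{\sigma},\qquad\bar\kappa=\min\{1,\kappa\},\qquad r=\frac G{\sqrt S}.$$
The sampling term is at least $r/\kappa$, with equality when $|\Pi|=S$.

For $u\in\mathbb R^V$, write $u\cdot g=\sum_vu_vg_v$. Define
$$s_\Pi=\sqrt{\frac1{|\Pi|}-\frac1V},\qquad u_\Pi=\frac1{s_\Pi}\Big(\frac{\mathbf 1_\Pi}{|\Pi|}-\frac{\mathbf 1}V\Big).$$
Then $u_\Pi$ is a unit vector orthogonal to $\mathbf 1$, and $\Delta(\Pi)=s_\Pi\|u_\Pi\cdot g\|$. Let $s=\sqrt{1/S-1/V}$, so that $s_\Pi\ge s\ge1/\sqrt{2S}$. For a uniformly random group of size $S$, symmetry gives
$$\mathbb E\,u_\Pi u_\Pi^\top=\frac{\mathbf I-\mathbf 1\mathbf 1^\top/V}{V-1},\qquad \mathbb E\,\Delta(\Pi)^2\le\frac V{V-1}G^2s^2\le r^2.\tag{1}$$

### B. Reporting Model

A deterministic *interactive protocol* is a finite binary tree. Each internal node belongs to a device, which announces a bit determined by its gradient. Everyone hears every bit, so server feedback is free. The leaf reached is the transcript $T$, and it determines a group $\hat\Pi$. A randomized protocol draws the tree using shared randomness.

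Device $v$ has *budget* $k_v$ if it owns at most $k_v$ nodes on each path. The average budget is $\bar k=\frac1V\sum_vk_v$. A protocol is *one-shot* if each report depends only on the sender's gradient and the shared randomness. Algorithm 3 of [1] also collects a single report from each device.

A protocol is *$\epsilon$-optimal* if, for every input,
$$\Pr\big[\Phi(\hat\Pi)\le(1+\epsilon)\min\nolimits_\Pi\Phi(\Pi)\big]\ge0.9 .$$
By (1) and Markov's inequality, no report is needed when $\epsilon\ge\sqrt{10}\,\kappa$.

## IV. Information Analysis

This section bounds what a transcript reveals about correlations among the inputs. We first treat one linear combination of the inputs and then the whole correlation matrix.

Write $X=(X_1,\dots,X_V)\sim\mathcal N_\Sigma$ if the $X_v\in\mathbb R^d$ are centered and jointly Gaussian with $\mathbb EX_vX_{v'}^\top=\Sigma_{vv'}\mathbf I_d$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. We use three published inequalities.

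**(F1)** [14, Theorem 5 and Eq. (19)] Let $(X,Y)$ consist of $d$ independent copies of a Gaussian pair with correlation $\rho$. Let $T$ be the transcript of a two-party protocol on $X$ and $Y$ with private randomness. Then
$$I(T;X)+I(T;Y)\le(1+\rho^2)\,I(T;X,Y).$$
In particular, $I(T;Y)\le\rho^2I(T;X)$ if $T-X-Y$ is a Markov chain.

**(F2)** (Entropy power inequality in Lieb's form [22].) If the $N_v\in\mathbb R^d$ are independent with finite second moments and finite differential entropies, and $\|u\|=1$, then $h(u\cdot N)\ge\sum_vu_v^2h(N_v)$.

**(F3)** [23, Theorem 1] If $X\sim\mathcal N_\Sigma$, where $\Sigma$ has unit diagonal and $\Sigma\preceq\operatorname{diag}(p_v)$, then $\Pr[X_v\in A_v\text{ for all }v]\le\prod_v\mu(A_v)^{1/p_v}$ for measurable sets $A_v$.

Fix a deterministic protocol with input $X$. The inputs leading to a leaf $t$ form a product set $\prod_vA_v(t)$. Let $X_{-v}$ denote all inputs but $X_v$, and let $\ell_v=H(T\mid X_{-v})$. Then
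$$\ell_v\le k_v,\qquad\sum_v\ell_v\le H(T).\tag{2}$$
To see this, expand $\ell_v$ by the chain rule along the tree. Only the nodes of $v$ contribute, and each contributes no more than it does to $H(T)$.

### A. Information About a Linear Combination

**Lemma 1.** *Let $\Sigma\succ0$ have condition number $\chi$, and let $u\in\mathbb R^V$. There are weights $w_v\ge0$, depending only on $\Sigma$ and $u$, with $\sum_vw_v\le\chi$, such that every deterministic protocol on $X\sim\mathcal N_\Sigma$ satisfies*
$$I(T;u\cdot X)\le\sum_vw_v\ell_v .$$

*Proof.* See Appendix A. ∎

Thus $V$ devices sending $k$ bits each reveal at most $\chi k$ bits about any fixed weighted sum of their inputs, however large $V$ is.

### B. Information About the Correlations

**Theorem 1.** *Let $\Sigma\succ0$ have unit diagonal and condition number $\chi$, and let $\rho_v^2=\Sigma_{v,-v}\Sigma_{-v,-v}^{-1}\Sigma_{-v,v}$. There are weights $W_v\ge0$, depending only on $\Sigma$, with*
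$$\sum_vW_v\le(1+\chi)\sum_v\rho_v^2,$$
*such that the following holds for every deterministic interactive protocol. If $P$ and $Q$ are the laws of $T$ under $\mathcal N_\Sigma$ and $\mathcal N_{\mathbf I}$, then*
$$D(P\|Q)\le\sum_vW_v\ell_v ,$$
*where $\ell_v$ is computed under $\mathcal N_\Sigma$.*

*Proof.* We work under $\mathcal N_\Sigma$. Each $X_v$ has law $\mu$, and given $T=t$ it lies in $A_v(t)$. Hence $I(T;X_v)\ge\mathbb E\log(1/\mu(A_v(T)))$. Since $Q(t)=\prod_v\mu(A_v(t))$,
$$D(P\|Q)\le\sum_vI(T;X_v)-H(T).\tag{3}$$

Let $M_v=\mathbb E[X_v\mid X_{-v}]$. It is a linear combination of the inputs, and its coordinates have correlation $\rho_v$ with those of $X_v$. Given $M_v$, the vectors $X_v$ and $X_{-v}$ are independent. Therefore
$$I(T;X_v\mid M_v)\le I(T;X_v\mid X_{-v})=\ell_v .$$

A party holding $M_v$ can privately sample $X_{-v}$ and simulate every device other than $v$. So $T$ is a two-party transcript on $(X_v,M_v)$. Apply (F1) with $I(T;X_v,M_v)\le I(T;M_v)+\ell_v$ to get
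$$I(T;X_v)\le\ell_v+\rho_v^2\big(\ell_v+I(T;M_v)\big).$$
If $\rho_v=0$, then $M_v=0$ and this follows from the preceding display. Substituting into (3) and using (2),
$$D(P\|Q)\le\sum_v\rho_v^2\big(\ell_v+I(T;M_v)\big).$$
Applying Lemma 1 to each $M_v$ completes the proof. ∎

## V. Reporting Cost of Near-Optimal Scheduling

### A. Estimating Every CGD From Short Reports

**Proposition 1.** *Let $\gamma,\lambda\in(0,1]$. For every $d$, one-shot reports of at most $C\gamma^{-2}L\log(2/\lambda)$ bits give estimates $\hat\Delta$ such that, with probability at least $0.9$,*
$$|\hat\Delta(\Pi)-\Delta(\Pi)|\le\gamma\big(\Delta(\Pi)+\lambda r\big)\quad\text{for all groups }\Pi .$$

*Proof.* See Appendix B. ∎

Each device sends many coarsely rounded random projections and geometrically fewer finely rounded ones. This avoids an extra factor $\log(1/\gamma)$.

### B. A Hidden Complementary Group

Define the *overlap* $\omega(\Pi,\Pi')=|\langle u_\Pi,u_{\Pi'}\rangle|$. For a uniformly random group $\Pi$ of size $S$, let
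$$p(x)=\max_{\Pi'}\ \Pr[\omega(\Pi,\Pi')>x].$$

**Lemma 2.** *For each $x\in(0,1)$ there is $c_x>0$, depending only on $x$, with $p(x)\le2^{1-c_xL}$. Moreover, $p(1/2)\le1/2$.*

*Proof.* See Appendix C. ∎

For $|\Pi|=S$, $u=u_\Pi$ and $0<\theta\le1/2$, set
$$\Sigma_\Pi(\theta)=\mathbf I-\theta\big(uu^\top-\operatorname{diag}(u_v^2)\big).$$
This matrix has unit diagonal. Since $u_v^2\le1/2$, its eigenvalues lie in $[1-\theta,1+\theta/2]$. Consequently
$$\sum_v\rho_v^2\le\sum_v\frac{\theta^2u_v^2}{1-\theta}\le2\theta^2.\tag{4}$$
The *planted input at scale* $a\in(0,1]$ is
$$g_v=\frac G{\sqrt{2d}}X_v,\qquad X_v=Z_0+\sqrt a\,Y_v,\tag{5}$$
where $Z_0\sim N(0,(1-a)\mathbf I_d)$ and $Y\sim\mathcal N_{\Sigma_\Pi(\theta)}$ are independent. Each $X_v$ is standard Gaussian, so a device alone learns nothing about $\Pi$ or $a$. A device with $\|g_v\|>G$ behaves as if it held zero.

**Lemma 3.** *Let $\theta=64\epsilon/\bar\kappa\le1/4$, $\min\{1,\kappa^{-2}\}\le a\le1$ and $d\ge CL/\epsilon^2$. On input (5), every $\epsilon$-optimal protocol has $\omega(\Pi,\hat\Pi)>1/2$ with probability at least $0.8$.*

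*Proof.* See Appendix D. ∎

### C. Matching Bounds

**Theorem 2.** *Let $0<\epsilon\le\bar\kappa/256$.*

*(a) For every $d$, there is an $\epsilon$-optimal one-shot protocol in which each device sends at most $C\epsilon^{-2}L\log(1+\kappa^2)$ bits.*

*(b) If $d\ge CL/\epsilon^2$, every $\epsilon$-optimal interactive protocol has $\bar k\ge c\,\epsilon^{-2}L\min\{1,\kappa^2\}$.*

*(c) If $d\ge CL/\epsilon^2$, every $\epsilon$-optimal one-shot protocol has $\bar k\ge c\,\epsilon^{-2}L\log(1+\kappa^2)$.*

*Proof.* See Appendix E. ∎

Parts (a) and (c) match for every $\kappa$. Parts (a) and (b) match whenever $\kappa$ is bounded. Since the lower bounds concern $\bar k$, giving larger budgets to devices with better channels does not avoid them.

**Remark 1.** From their experiments, Chen et al. propose a ratio of gradient size to sampling noise as an indicator of when CGD matters [1]. In our model, $\kappa$ plays this role. Random scheduling suffices for $\kappa\le\epsilon/\sqrt{10}$. For $\kappa\ge256\epsilon$, the one-shot cost grows as $\kappa^2$ up to $\kappa=1$, and logarithmically after that.

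**Remark 2.** The reports in Proposition 1 do not depend on the channel states. For $\kappa\ge1$, the proof of (a) applies to any feasible family of groups of size at most $S$, including those given by unequal bandwidths. The theorem counts communication only, and the server may search exhaustively.

## VI. Perfectly Complementary Groups

Call an input *perfect* if some group of size $S$ has zero CGD. That group minimizes $\Phi$ for every $\sigma$.

**Theorem 3.** *Suppose every device has budget $k$.*

*(a) Let $k=\lceil L+2\log V\rceil+5$. For every $d$ and every $\zeta>0$, there is a one-shot protocol that, on every perfect input, returns a group of size $S$ with $\Delta\le\zeta$ with probability at least $0.9$.*

*(b) Let $\zeta$ be small enough and $d$ large enough, given $V,S,G$. Then every interactive protocol with the guarantee in (a) has*
$$k\ge L-\log(V/S)-2 .$$

*(c) For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $k\le c_\delta L-\log(V/S)-5$ and $d$ is large enough, then every interactive protocol has a perfect input on which*
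$$\Pr\big[\Delta(\hat\Pi)\ge(1-\delta)Gs\big]\ge0.9 .$$

*Proof.* See Appendix F. ∎

As $S\to\infty$ we have $\log V=o(L)$, so the cost is $(1+o(1))L$. Each device must send about as many bits as it takes to write down the entire schedule.

**Remark 3.** By (1), a random group has root-mean-square CGD at most $Gs\sqrt{V/(V-1)}$. Part (c) therefore says that, for large $S$, no rule based on short per-device scores improves appreciably on random scheduling in the worst case. This holds whatever the scores measure. Guarantees from short reports require a structural assumption, such as the shared class-conditional distributions of [1].

## VII. Conclusion

The CGD objective can be nearly minimized from reports whose length does not depend on the model size. We have determined the optimal one-shot length up to constants, and the leading constant for perfect inputs. Interaction does not change the order of the cost when $\kappa$ is bounded. For large $\kappa$, our bounds for interactive protocols differ by a factor $\log\kappa$, and we leave this gap open.

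## Appendix A: Proof of Lemma 1

Assume $\|u\|=1$. Let $\nu$ be the least eigenvalue of $\Sigma$, and let $\Gamma=\Sigma-\nu\mathbf I$. Write $X=Z+N$ with independent $Z\sim\mathcal N_\Gamma$ and $N\sim\mathcal N_{\nu\mathbf I}$. By the chain rule and this independence,
$$\begin{aligned}I(T;u\cdot X)&\le I(T;u\cdot Z)+I(T;u\cdot N\mid u\cdot Z)\\&\le I(T;u\cdot Z)+I(T;u\cdot N\mid Z).\end{aligned}\tag{6}$$

Given $Z=z$ and $T=t$, the vector $N$ is conditioned on the product set $\prod_v(A_v(t)-z_v)$. Hence the $N_v$ remain independent. Before conditioning, $u\cdot N$ has the same law as each $N_v$. So (F2) gives
$$I(T;u\cdot N\mid Z)\le\sum_vu_v^2\,I(T;N_v\mid Z)\le\sum_vu_v^2\ell_v .$$
The last step uses $I(T;N_v\mid Z)\le I(T;N_v\mid Z,N_{-v})\le H(T\mid X_{-v})$.

If $\Gamma u=0$, the first term of (6) vanishes. Otherwise, let $u'$ be the unit vector along $\Sigma^{-1}\Gamma u$. Then $\mathbb E[u\cdot Z\mid X]$ is a multiple of $u'\cdot X$, and the residual is independent of $X$. Thus $T-(u'\cdot X)-(u\cdot Z)$ is a Markov chain. The squared correlation between its last two terms is
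$$\frac{u^\top\Gamma\Sigma^{-1}\Gamma u}{u^\top\Gamma u}\le1-\frac1\chi ,$$
as one sees by diagonalizing $\Sigma$. By (F1),
$$I(T;u\cdot X)\le\sum_vu_v^2\ell_v+\Big(1-\frac1\chi\Big)I(T;u'\cdot X).$$

Iterate this inequality, stopping if a vector in the kernel of $\Gamma$ is reached. The remainder tends to zero because every mutual information is at most $H(T)<\infty$. The accumulated weights depend only on $\Sigma$ and $u$, and they sum to at most $\sum_{j\ge0}(1-1/\chi)^j=\chi$. ∎

## Appendix B: Proof of Proposition 1

*One block.* Fix a step $q\in(0,G]$ and a length $m$. The shared randomness supplies independent vectors $\xi_l\sim N(0,\mathbf I_d)$ and dithers $U_{vl}$ uniform on $[-q/2,q/2]$, for $l\le m$. Device $v$ sends the integers $n_{vl}$ nearest to $(\langle\xi_l,g_v\rangle+U_{vl})/q$. It uses a prefix code with $O(\log(2+|n|))$ bits for the integer $n$.

Except with probability $e^{-cm}$, we have $\frac1m\sum_l\langle\xi_l,g_v\rangle^2\le4G^2$. In that case, concavity bounds the report length by $Cm\log(2G/q)$. We impose this length as a hard limit and count any overflow as a failure.

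The server forms
$$y_{vl}=qn_{vl}-U_{vl}=\langle\xi_l,g_v\rangle+e_{vl}.$$
Given the $\xi_l$, the errors $e_{vl}$ are independent and uniform on $[-q/2,q/2]$. They are therefore independent of the $\xi_l$.

For a fixed group $\Pi$, the variables $R_l=s_\Pi\sum_v(u_\Pi)_vy_{vl}$ are i.i.d. and centered, with variance $\beta=\Delta(\Pi)^2+q^2s_\Pi^2/12$. Since $\sinh(x)/x\le e^{x^2/6}$, they satisfy $\mathbb Ee^{tR_l}\le e^{t^2\beta/2}$. Put
$$E(\Pi)=\frac1m\sum_lR_l^2-\frac{q^2s_\Pi^2}{12}.$$
For $\alpha\in(0,1]$, Bernstein's inequality [24, Section 2.8] gives
$$|E(\Pi)-\Delta(\Pi)^2|\le\alpha\big(\Delta(\Pi)^2+q^2/|\Pi|\big)\tag{7}$$
except with probability $2e^{-c\alpha^2m}$.

*All blocks.* Use one block for each pair of integers $0\le i\le\lceil\log(1/\gamma)\rceil$ and $0\le j\le\log S$. Define
$$S_j=2^{-j}S,\quad L_j=S_j\log\frac{eV}{S_j},\quad\alpha_i=\frac{2^i\gamma}8,\quad r_i=2^{-i}\lambda r .$$
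Block $(i,j)$ has $q=r_i\sqrt{S_j/2}$ and $m=\lceil C\alpha_i^{-2}(1+i)L_j\rceil$. It serves the groups with $S_j/2<|\Pi|\le S_j$. There are at most $2^{L_j}$ such groups, and each has $q^2/|\Pi|\le r_i^2$.

Note that $L_j\ge\log V$. For large $C$, the probability that block $(i,j)$ overflows, or violates (7) with $\alpha=\alpha_i$ for one of its groups, is at most $2^{-i}/(20V)$. These probabilities sum to at most $0.1$.

Since $L_j\le2^{-j}(1+j)L_0$ and $L_0\le CL$, the total report length is at most
$$C\sum_{i,j}\gamma^{-2}4^{-i}(1+i)L_j\Big(i+j+\log\frac2\lambda\Big)\le C\gamma^{-2}L\log\frac2\lambda .$$

*Decoding.* Fix a group, and let $E_i$ be the estimates from the blocks that serve it. The server takes as $\hat\Delta$ any $x\ge0$ with
$$|E_i-x^2|\le\alpha_i(x^2+r_i^2)\quad\text{for all }i,$$
or zero if there is none. If no block fails, $x=\Delta$ qualifies. Let $M=\max\{\Delta,\hat\Delta\}$. Whenever $r_i\le M$,
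$$|\hat\Delta-\Delta|\le\frac{|\hat\Delta^2-\Delta^2|}M\le4\alpha_iM .$$
Take the least $i$ with $r_i\le M$.

- If $i=0$, the error is at most $\gamma M/2\le\frac\gamma2(\Delta+|\hat\Delta-\Delta|)$, and hence at most $\gamma\Delta$.
- If $i>0$, then $M<2r_i$, and the error is at most $8\alpha_ir_i=\gamma\lambda r$.
- If there is no such $i$, the error is at most $M<\gamma\lambda r$. ∎

## Appendix C: Proof of Lemma 2

Fix $\Pi'$ of size $S'\le S$. Let $\phi=S/V$ and $n=|\Pi\cap\Pi'|$. Then
$$\omega(\Pi,\Pi')=\frac{|n/(SS')-1/V|}{s\,s_{\Pi'}}\le\frac{2|n-\phi S'|}{\sqrt{SS'}}.$$
The variable $n$ is hypergeometric with $S'$ draws and mean $\phi S'$. Hoeffding's inequality for sampling without replacement [25] gives $p(x)\le2e^{-x^2S/2}$. This proves the first claim when $\phi\ge2^{-8/x^2}$, because then $L\le S(8/x^2+\log e)$.

Now let $\phi<2^{-8/x^2}$. Then $\phi\le x/2$, so $\omega>x$ forces $n>x\sqrt{SS'}/2\ge x\sqrt{Sn}/2$. Hence $n>x^2S/4$. A union bound over subsets of $\Pi'$ gives
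$$p(x)\le2^S\phi^{x^2S/4}\le\phi^{x^2S/8}\le2^{-cx^2L}.$$

Finally, (1) gives $\mathbb E\,\omega^2=1/(V-1)$. So $p(1/2)\le4/(V-1)\le1/2$. ∎

## Appendix D: Proof of Lemma 3

Let $u=u_\Pi$, and let $u'=u_{\Pi'}$ for any group $\Pi'$. The common vector $Z_0$ cancels from $u'\cdot X$. Hence
$$\Delta(\Pi')^2=\frac{aG^2s_{\Pi'}^2}2\,q(\Pi')\,K_{\Pi'},\qquad q(\Pi')=1-\theta\,\omega(\Pi,\Pi')^2+\theta\sum_vu_v^2u_v'^2 ,$$
where $dK_{\Pi'}$ is chi-square with $d$ degrees of freedom.

There are at most $2^{CL}$ groups. By the chi-square tail bound and the assumption on $d$, with probability at least $0.9$ all the $K_{\Pi'}$ and all the $\|X_v\|^2/d$ lie within $\theta/16$ of $1$. Assume this event. In particular, $\|g_v\|\le G$ for all $v$.

Since $u_v^2\le1/2$, we have $q(\Pi)\le1-\theta/2$. If $\omega(\Pi,\Pi')\le1/2$, then $q(\Pi')\ge1-\theta/4$. For such $\Pi'$,
$$\Delta(\Pi')-\Delta(\Pi)\ge Gs\sqrt{\frac a2}\left(\sqrt{1-\frac{5\theta}{16}}-\sqrt{1-\frac{7\theta}{16}}\right)\ge\frac{\theta\sqrt a\,r}{32}=\frac{2\epsilon\sqrt a\,r}{\bar\kappa}.$$
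The sampling term of $\Pi'$ is at least that of $\Pi$. Also, $\sqrt a\ge\bar\kappa/\kappa$ gives
$$\Phi(\Pi)<\sqrt a\,r+\frac r\kappa\le\frac{2\sqrt a\,r}{\bar\kappa}.$$
Thus $\Phi(\Pi')>(1+\epsilon)\Phi(\Pi)$. The protocol therefore avoids all such $\Pi'$ with probability at least $0.9^2>0.8$. ∎

## Appendix E: Proof of Theorem 2

*Part (a).* The server minimizes $\Phi$ with $\hat\Delta$ in place of $\Delta$. If a function is known with relative error $\gamma\le1/2$, minimizing the estimate loses a factor of at most $(1+\gamma)/(1-\gamma)\le1+4\gamma$.

For $\kappa\ge1$, apply Proposition 1 with $\lambda=1/\kappa$ and $\gamma=\epsilon/4$. Then $\Phi$ is known with relative error $\gamma$. The length bound follows from $2\kappa\le1+\kappa^2$.

For $\kappa<1$, take $\lambda=1$ and $\gamma=\epsilon/(8\kappa)$. The shifted objective $\Phi-r/\kappa+r$ is at least $\Delta+r$, so it is known with relative error $\gamma$. By (1), its minimum is at most $2r$. The loss is therefore at most $8\gamma r=\epsilon r/\kappa\le\epsilon\min\Phi$. The length bound follows from $\kappa^2\le\log(1+\kappa^2)$.

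*A Fano bound.* For (b) and (c), take $\theta=64\epsilon/\bar\kappa$ and a uniformly random $\Pi$ of size $S$. Use input (5), with a scale that may be random but is independent of $\Pi$. By Lemma 3, we can fix the shared randomness so that $\mathcal E=\{\omega(\Pi,\hat\Pi)>1/2\}$ has probability at least $0.8$.

Let $\mathbb P$ be the joint law of $(\Pi,a,Z_0,T)$. Let $\mathbb Q$ be any law under which $\Pi$ is uniform and independent of the rest. Then $\mathbb Q(\mathcal E)\le p$, where $p=p(1/2)$. By Lemma 2, $\log(1/p)\ge\max\{1,cL-1\}$. The binary entropy is below $0.73$ on $[0.8,1]$, so data processing gives
$$D(\mathbb P\|\mathbb Q)\ge0.8\log\frac1p-0.73\ge0.07\log\frac1p\ge cL .\tag{8}$$

*Part (b).* Take $a=1$, and under $\mathbb Q$ run the protocol on $X\sim\mathcal N_{\mathbf I}$. The matrix $\Sigma_\Pi(\theta)$ has condition number at most $3/2$. By (4), the weights in Theorem 1 sum to at most $5\theta^2$.

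Generate $\Pi$ by applying a uniform permutation to a fixed group, and permute the weights in the same way. Each weight then has mean at most $5\theta^2/V$. By Theorem 1 and (2),
$$D(\mathbb P\|\mathbb Q)\le5\theta^2\bar k .$$
With (8), this gives $\bar k\ge cL/\theta^2$, which is (b).

*Part (c).* For $\kappa\le1$, this follows from (b). For $\kappa>1$, let
$$n=1+\lfloor\log\kappa^2\rfloor\ge\tfrac12\log(1+\kappa^2).$$
Take $a=2^{-i}$ with $i$ uniform on $\{0,\dots,n-1\}$. Since $\Sigma_\Pi(\theta)=\frac12\Sigma_\Pi(2\theta)+\frac12\mathbf I$, we can write
$$X_v=Z_0+\sqrt{a/2}\;Y'_v+\sqrt{a/2}\;N_v ,$$
with independent $Y'\sim\mathcal N_{\Sigma_\Pi(2\theta)}$ and $N\sim\mathcal N_{\mathbf I}$. The report of device $v$ is $T_v=\psi_v(X_v)$, where the function $\psi_v$ is the same at every scale.

Given $(i,Z_0)$, the law of each $T_v$ does not depend on $\Pi$. Under $\mathbb Q$, keep the law of $(\Pi,i,Z_0)$ and draw the reports independently from these conditional laws.

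Let $M_v=\mathbb E[Y'_v\mid Y'_{-v}]$, and let $\rho_v$ refer to $\Sigma_\Pi(2\theta)$. For fixed $(\Pi,i,Z_0)$, the sequence $T_v-Y'_v-M_v-(T_1,\dots,T_{v-1})$ is a Markov chain. By (F1), the divergence between the two conditional laws of $T$ is
$$\sum_vI(T_v;T_1,\dots,T_{v-1})\le\sum_vI(T_v;M_v)\le\sum_v\rho_v^2\,I(T_v;Y'_v).\tag{9}$$

Let $J_{v,i}=I(T_v;Y'_v\mid Z_0)$ at scale $2^{-i}$. It does not depend on $\Pi$. Let $B$ be standard Brownian motion in $\mathbb R^d$, and let $t_i=1-2^{-i}$. The triple $(Z_0,\ Z_0+\sqrt{a/2}\,Y'_v,\ X_v)$ has the law of $(B_{t_i},B_{t_{i+1}},B_1)$. By the Markov property,
$$J_{v,i}=H\big(\psi_v(B_1)\mid B_{t_i}\big)-H\big(\psi_v(B_1)\mid B_{t_{i+1}}\big).$$
These terms telescope, so $\sum_iJ_{v,i}\le k_v$.

By (4) and symmetry, the mean of $\rho_v^2$ over $\Pi$ is at most $8\theta^2/V$. Averaging (9) gives
$$D(\mathbb P\|\mathbb Q)\le8\theta^2\bar k/n .$$
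With (8), we obtain $\bar k\ge cnL/\theta^2$, which is (c). ∎

## Appendix F: Proof of Theorem 3

*Part (a).* Draw a shared vector $\xi\sim N(0,\zeta^{-2}\mathbf I_d)$. Device $v$ sends $y_v$, the value of $\langle\xi,g_v\rangle$ rounded to a multiple of $2^{-k}$ and reduced modulo $1$.

For $|\Pi|=S$, the integer vector $z=V\mathbf 1_\Pi-S\mathbf 1$ has $\|z\|_1\le V^2/2$. Hence $\sum_vz_vy_v$ is within $\eta=V^22^{-k-2}$ of $\langle\xi,z\cdot g\rangle$ modulo $1$. The server accepts $\Pi$ if $\sum_vz_vy_v$ is within $\eta$ of an integer, and it returns any accepted group. A group with zero CGD is always accepted.

If $\Delta(\Pi)>\zeta$, then $\langle\xi,z\cdot g\rangle$ is Gaussian with standard deviation $SV\Delta(\Pi)/\zeta\ge1$. By unimodality, its density modulo $1$ is at most $1+1/\sqrt{2\pi}<2$. Acceptance requires it to be within $2\eta$ of an integer, which has probability at most $8\eta$. The total failure probability is at most $2^L\cdot8\eta\le1/16$.

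*A perfect planted input.* Fix $|\Pi|=S$ and $u=u_\Pi$. We first find a probability vector $\pi$ with $\pi_v\le1/S$ and $\pi_v(1-\pi_v)$ proportional to $u_v^2$.

Put $\pi_v=\alpha$ on $\Pi$ and $\pi_v=\beta=(1-S\alpha)/(V-S)$ elsewhere. As $\alpha$ moves from $1/V$ toward $1/S$, the ratio $\alpha(1-\alpha)/(\beta(1-\beta))$ moves continuously from $1$ to infinity. It therefore attains the required value $(V-S)^2/S^2$.

Let $w_v=\operatorname{sign}(u_v)\sqrt{\pi_v}$ and $\Lambda=\operatorname{diag}(1-\pi_v)$. Let $R=\mathbf I-ww^\top$, which is an orthogonal projection, and set
$$\Sigma=\Lambda^{-1/2}R\,\Lambda^{-1/2}.$$
Then $\Sigma$ has unit diagonal, $\Sigma\preceq\Lambda^{-1}$, and its kernel is spanned by $\Lambda^{1/2}w$, a multiple of $u$. Its nonzero eigenvalues are those of $R\Lambda^{-1}R\succeq R$, so they are at least $1$. Hence $\Sigma\succeq\mathbf I-uu^\top$.

Take $X\sim\mathcal N_\Sigma$ and $g_v=GX_v/\sqrt{d+d^{2/3}}$. Then $\Delta(\Pi)=0$ almost surely. As $d\to\infty$, with probability $1-o(1)$, all $\|g_v\|\le G$ and
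$$\Delta(\Pi')^2\ge(1-o(1))\,G^2s^2\big(1-\omega(\Pi,\Pi')^2\big)\quad\text{for all groups }\Pi'.\tag{10}$$

*Bounding the overlap.* Fix a deterministic protocol. For a leaf $t$, let $m_v(t)=\prod_{v'\ne v}\mu(A_{v'}(t))$. By (F3) and the weighted AM–GM inequality,
$$\Pr[T=t\mid\Pi]\le\prod_v\mu(A_v(t))^{1-\pi_v}=\prod_vm_v(t)^{\pi_v}\le\frac1S\sum_vm_v(t).$$
The right side does not depend on $\Pi$.

Once all inputs other than $X_v$ are fixed, the tree branches only at the nodes of $v$. So at most $2^k$ leaves are consistent with those inputs. Integrating over independent standard Gaussian inputs gives $\sum_tm_v(t)\le2^k$. Each leaf determines $\hat\Pi$, so for uniformly random $\Pi$,
$$\Pr[\omega(\Pi,\hat\Pi)>x]\le\frac VS\,2^k\,p(x).\tag{11}$$
Averaging extends (11) to randomized protocols.

*Part (b).* There are finitely many groups, so we can choose $x\in(0,1)$ such that $\omega(\Pi,\Pi')>x$ only when $\Pi$ equals $\Pi'$ or its complement. Then $p(x)\le2^{1-L}$.

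Let $\zeta\le\frac12Gs\sqrt{1-x^2}$. By (10), for large $d$ the guarantee in (a) implies $\Pr[\omega(\Pi,\hat\Pi)>x]\ge0.8$. Now (11) gives $0.8\le(V/S)2^{k+1-L}$, which proves (b).

*Part (c).* Take $x=\sqrt\delta$, and let $c_\delta$ be the constant of Lemma 2 for this $x$. The right side of (11) is then at most $1/16$. Since $1-x^2>(1-\delta)^2$, (10) shows that $\Delta(\hat\Pi)\ge(1-\delta)Gs$ with probability at least $15/16-o(1)$.

For large $d$, this probability still exceeds $0.9$ after conditioning on $\max_v\|g_v\|\le G$. Some perfect input therefore attains the stated bound. ∎
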